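\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Quarantine started at the endemic equilibrium\\
can nearly double, but never doubles, the burden in a cholera model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much harm quarantine can do in the SIQRB cholera model of
Lemos-Pai\~ao, Silva and Torres. Suppose that the population starts at the
endemic equilibrium of a constant level of quarantine, and that quarantine
never falls below that level. We prove, for all parameters, schedules and
horizons, that the mean number of infectious individuals exceeds its
equilibrium value by no more than the minimum falls short of it. The cumulative
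burden of infection and bacteria is therefore less than twice its equilibrium
value. Both bounds are sharp in the limit of slow demography, with no quarantine
beforehand. In that limit, for a suitable horizon and cost weight, the worst
case is approached by the optimal control itself. It removes almost all of the
burden up to the horizon and, if quarantine then ends, the cumulative burden is
almost doubled shortly afterwards. For general initial states, no bound holds
uniformly in the parameters. The factor two also bounds cumulative cases in
non-seasonal renewal models started at equilibrium, under measures that only
reduce transmission. Finally, we show that a net increase of the burden is
possible with the parameter values used for Haiti.\newline

\noindent{\bf Keywords:} SIQRB cholera model, endemic equilibrium, epidemic
rebound, divorce effect, optimal control, convolution inequality.\newline

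\noindent{\bf Mathematics Subject Classification 2020:} 34C60, 45D05, 49N90, 92D30.
\end{abstract}


\section{Introduction}

Cholera is transmitted mainly through water contaminated with
\textit{Vibrio cholerae}. Infectious people shed the bacterium, and births and
loss of immunity renew the supply of susceptible people, so the disease can
remain in a community for decades. Control campaigns are usually much shorter.
While a campaign holds transmission down, susceptible people accumulate, and
they are exposed when it ends.

Models with a bacterial reservoir go back to \cite{Capasso,Codeco}. In
\cite{LST}, Lemos-Pai\~ao, Silva and Torres introduce a model in which patients
are treated in quarantine, recover and later become susceptible again. They
minimize, over a fixed horizon, the integral of the number of infectious
individuals and of the bacterial concentration, plus a quadratic cost of
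quarantine. Related problems are studied for Yemen in \cite{LSTV}, and with an
incubation delay in \cite{LMST}. These works look for the best schedule. Here we
ask how bad a schedule can be, and what the best one leaves behind after its
horizon.

In a closed SIR epidemic, a reduction of contacts never gives a larger final
size than doing nothing \cite[Theorem~2]{BL}, although adding restrictions to an
existing plan can be harmful \cite{BL,CP}. Endemic infections behave
differently. In \cite{HOL}, the closest work to ours, Hollingsworth, Okamoto and
Lloyd show that a temporary non-immunizing control can lead to more cases,
counted from its start, than no control at all. They call this the
\emph{divorce effect}, and estimate its size by simulation and approximation.
Large rebounds of endemic infections after the COVID-19 restrictions were
predicted in \cite{Baker}. We know of no proved bound on the effect that covers
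all schedules and horizons, even for the SIR model.

The constant two is suggested by an observation of Kermack and McKendrick
\cite{KM}: a small epidemic takes the susceptible population about as far below
the threshold as it started above it. This concerns one outbreak near the
threshold. It does not exclude that repeated campaigns excite larger waves, that
the delay caused by the reservoir amplifies them, or that cured patients feed
them. The last possibility matters in the model of \cite{LST}, where quarantine
is the only route to recovery and hence the only source of reinfection.

We prove that, if the population starts at the endemic equilibrium and
quarantine never falls below its previous constant level, then
\begin{equation*}
\frac1T\int_0^T I(t)\,dt-I^*\ \le\ I^*-\min_{0\le t\le T}I(t)
\qquad\text{for every }T>0,
\end{equation*}
where $I$ is the number of infectious individuals and $I^*$ is its equilibrium
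value. No smallness or stability assumption is needed. When demography is slow
and there was no quarantine beforehand, the inequality is asymptotically sharp
for every depth of the minimum. Moreover, for a suitable horizon and weight, the
optimal control of \cite{LST} approaches the factor two once it is stopped.

The text has five further sections. Section~\ref{sec:model} recalls the model.
Section~\ref{sec:analysis} proves the upper bounds. Section~\ref{sec:ocp} treats
sharpness, the optimal control and other initial states.
Section~\ref{sec:haiti} considers the parameter values for Haiti, and
Section~\ref{sec:conc} contains the conclusions.


\section{Model formulation}
\label{sec:model}

Let $S$, $I$, $Q$ and $R$ be the numbers of susceptible, infectious, quarantined
and recovered individuals, let $N$ be their sum, and let $B$ be the bacterial
concentration. The control system of \cite{LST} is
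\begin{equation}
\label{model}
\begin{cases}
S'=\Lambda-\dfrac{\beta B}{\kappa+B}S+\omega R-\mu S,\\[2mm]
I'=\dfrac{\beta B}{\kappa+B}S-(\delta u(t)+\alpha_1+\mu)I,\\[2mm]
Q'=\delta u(t)I-a_2Q,\\
R'=\varepsilon Q-a_3R,\\
B'=\eta I-dB,
\end{cases}
\end{equation}
with $a_2=\varepsilon+\alpha_2+\mu$ and $a_3=\omega+\mu$. The rates of
recruitment $\Lambda$, natural death $\mu$, ingestion $\beta$, quarantine
$\delta$, shedding $\eta$ and bacterial death $d$ are positive, as is the half
saturation constant $\kappa$. The rates of recovery $\varepsilon$, loss of
immunity $\omega$ and disease-related death $\alpha_1,\alpha_2$ are nonnegative.
For measurable $u$ with values in $[0,1]$, the set $\Omega$ of nonnegative
states with $N\le\Lambda/\mu$ and $B\le\Lambda\eta/(\mu d)$ is positively
invariant, by the same argument as in \cite[Lemmas~1 and~2]{LST}.

Fix a baseline level $u_0\in[0,1)$, put $a=\delta u_0+\alpha_1+\mu$, and assume
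\begin{equation*}
R_0=\frac{\beta\Lambda\eta}{\mu\kappa da}>1.
\end{equation*}
Then \eqref{model} with $u\equiv u_0$ has an equilibrium
$E^*=(S^*,I^*,Q^*,R^*,B^*)$ with $S^*,I^*,B^*>0$ \cite[Proposition~5]{LST}. Its
force of infection is $\lambda^*=\beta B^*/(\kappa+B^*)$. For $u_0=0$ we have
$Q^*=R^*=0$, and $E^*$ is the equilibrium of the untreated SIB sub-model of
\cite{LST}.

A \emph{schedule} is a measurable function $u:[0,\infty)\to[u_0,1]$. The
\emph{burden} up to time $t$ is $\int_0^t(I+B)$, and the \emph{relative burden}
is
\begin{equation*}
\Gamma(t)=\frac{1}{t\,(I^*+B^*)}\int_0^t(I+B).
\end{equation*}
We use the variables and constants
\begin{equation*}
s=\frac S{S^*},\quad i=\frac I{I^*},\quad b=\frac B{B^*},\quad
v=\delta(u-u_0),\quad \theta=\frac{\kappa}{\kappa+B^*},\quad
\rho=\frac{I^*}{S^*}=\frac{\lambda^*}{a}.
\end{equation*}
If $j$ denotes the incidence divided by its equilibrium value $aI^*$, then
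\begin{equation}
\label{scaled}
j=\frac{sb}{\theta+(1-\theta)b},\qquad i'=a(j-i)-vi,\qquad b'=d(i-b).
\end{equation}
The functions $i$ and $b$ stay positive if they start positive. With
$C(t)=\int_0^ti$ and $D(t)=\int_0^tb$, we have
\begin{equation}
\label{CD}
b-b(0)=d\,(C-D),\qquad \Gamma(t)=\frac{d\,C(t)+\eta D(t)}{(d+\eta)\,t}.
\end{equation}
We write $(f*g)(t)=\int_0^tf(t-\tau)g(\tau)\,d\tau$ and $e_c(t)=e^{-ct}$.


\section{Model analysis}
\label{sec:analysis}

\subsection{The susceptible class and a convolution inequality}

We begin by expressing the susceptible population through the history of the
infection.

\begin{lemma}
\label{lem:S}
There are bounded, nonnegative, nonincreasing functions $g$ and $h$, with
$h\le1$ and $g=\alpha_1e_\mu+\delta u_0h$, such that every solution with
$Q(0)=Q^*$ and $R(0)=R^*$ satisfies
\begin{equation}
\label{Sformula}
s-1=\zeta e_\mu-\rho\big[(i-1)+g*(i-1)+h*(vi)\big],
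\qquad \zeta=s(0)-1+\rho\,(i(0)-1).
\end{equation}
\end{lemma}

\begin{proof}
Put $r=\varepsilon\,e_{\varepsilon+\alpha_2}*e_\omega$ and
$h(t)=e^{-\mu t}\big(1-\int_0^t\omega r\big)$. Since $r\ge0$ and
$\int_0^\infty\omega r\le1$, the function $h$ is nonincreasing with values in
$[0,1]$. The flow into quarantine exceeds its equilibrium value by
$F=I^*[\delta u_0(i-1)+vi]$. The equations for $Q$ and $R$ give
$R-R^*=(e_\mu r)*F$. The function $Z=S+I-S^*-I^*$ satisfies
\begin{equation*}
Z'=-\mu Z-\alpha_1(I-I^*)-F+\omega(R-R^*).
\end{equation*}
Hence $Z=Z(0)e_\mu-\alpha_1e_\mu*(I-I^*)-h*F$. Dividing by $S^*$ gives
\eqref{Sformula}.
\end{proof}

A classical way to study a Volterra equation is to multiply it by the unknown
and use a kernel of positive type \cite{GLS}. Nonincreasing kernels need not be
of positive type. The next lemma provides the sign we need at one particular
time, which will be the first time at which the desired bound fails.

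\begin{lemma}
\label{lem:key}
Let $x\ge0$ be bounded and measurable on $[0,\tau]$. Suppose that
$\int_0^tx\le2t$ for $0\le t\le\tau$, with equality at $t=\tau$. Then every
bounded, nonnegative, nonincreasing function $g$ satisfies
\begin{equation*}
\int_0^\tau x\cdot\big(g*(x-1)\big)\ge0.
\end{equation*}
\end{lemma}

\begin{proof}
Since $g=\int_0^\infty\mathbf 1_{\{g>y\}}\,dy$, it is enough to consider
$g=\mathbf 1_{[0,\ell]}$ with $0<\ell\le\tau$. Divide $[0,\tau]$, from left to
right, into intervals $A_0,\dots,A_n$ of lengths $\ell_0\in(0,\ell]$ and
$\ell_1=\dots=\ell_n=\ell$. Write $M_k=\int_{A_k}x=2\ell_k+y_k$. The hypotheses
give $y_0\le0$ and $\sum_ky_k=0$.

For $t\in A_k$ we have $(g*x)(t)\ge\int_{A_k\cap[0,t]}x$ and
$(g*1)(t)=\min\{t,\ell\}\le\ell_k$. Therefore
\begin{equation*}
\int_{A_k}x\cdot\big(g*(x-1)\big)\ge\tfrac12M_k^2-\ell_kM_k
=\ell_ky_k+\tfrac12y_k^2\ge\ell_ky_k.
\end{equation*}
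Finally, $\sum_k\ell_ky_k=(\ell_0-\ell)y_0\ge0$.
\end{proof}


\subsection{Bounds on the rebound}

Consider a solution that starts at $E^*$. By \eqref{scaled}, we have
$s=(\theta/b+1-\theta)j$ and $j\ge i+i'/a$. Lemma~\ref{lem:S}, with $\zeta=0$ and
$v\ge0$, then gives
\begin{equation}
\label{star}
\theta\left(\frac{i-b}{b}+\frac{i'}{ab}\right)
+(1-\theta)\left(i-1+\frac{i'}a\right)
\le-\rho\big[(i-1)+g*(i-1)\big]
\end{equation}
almost everywhere. The control does not appear in this inequality, and the
inequality is all that the next proof uses.

\begin{proposition}
\label{prop:star}
Let $i>0$ be locally absolutely continuous with $i(0)=1$, and let $b$ solve
$b'=d(i-b)$, $b(0)=1$. If \eqref{star} holds, then, for every $T>0$, both
$\int_0^Ti$ and $\int_0^Tb$ are at most $\big(2-\min_{[0,T]}i\big)T$.
\end{proposition}

\begin{proof}
Put $X(t)=C(t)-t$. Integrating the equation for $b$ gives
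\begin{equation}
\label{filter}
D(t)-t=d\,(e_d*X)(t),\qquad b-1=d\,(X-d\,e_d*X).
\end{equation}
Take any $m\in[0,1)$ such that $i\ge m$ on $[0,T]$. Then also $b\ge m$ on
$[0,T]$. We claim that $X(t)<(1-m)t$ for $0<t\le T$. The claim and
\eqref{filter} give $C(T),D(T)\le(2-m)T$, and the result follows by letting $m$
increase to $\min_{[0,T]}i$.

The claim holds for small $t$, because $X'(0)=0$. Suppose that it first fails at
$\tau\in(0,T]$. Then $X(\tau)=(1-m)\tau>0$ is the maximum of $X$ on $[0,\tau]$.
Hence $i(\tau)\ge1$ and, by \eqref{filter}, $b_1:=b(\tau)>1$. We multiply
\eqref{star} by $i-m\ge0$ and integrate over $[0,\tau]$.

\emph{The right-hand side is negative.} The function $x=(i-m)/(1-m)$ satisfies
the hypotheses of Lemma~\ref{lem:key}, and $x-1=(i-1)/(1-m)$. Thus
$\int_0^\tau(i-m)\,(g*(i-1))\ge0$. In addition,
\begin{equation}
\label{square}
\int_0^\tau(i-m)(i-1)=\int_0^\tau(i-1)^2+(1-m)X(\tau)>0.
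\end{equation}

\emph{The left-hand side is nonnegative.} It consists of four terms. One is
\eqref{square}, and another is
\begin{equation*}
\int_0^\tau(i-m)\,i'=\tfrac12\big[(i(\tau)-m)^2-(1-m)^2\big]\ge0.
\end{equation*}
For the third, $(i-m)(i-b)\ge(b-m)(i-b)$ gives
\begin{equation*}
\int_0^\tau\frac{(i-m)(i-b)}{b}\ge\frac1d\int_1^{b_1}\frac{y-m}{y}\,dy\ge0.
\end{equation*}
For the fourth, note that
$[(i-m)^2-(b-m)^2]\,b'=d\,(i-b)^2(i+b-2m)\ge0$. Integration by parts yields
\begin{align*}
2\int_0^\tau\frac{(i-m)\,i'}{b}
&=\frac{(i(\tau)-m)^2}{b_1}-(1-m)^2+\int_0^\tau\frac{(i-m)^2\,b'}{b^2}\\
&\ge\frac{(1-m)^2}{b_1}-(1-m)^2+\int_1^{b_1}\frac{(y-m)^2}{y^2}\,dy\\
&\ge(1-m)^2\left(\frac1{b_1}-1+\int_1^{b_1}\frac{dy}{y^2}\right)=0.
\end{align*}
This contradiction proves the claim.
\end{proof}

We can now state the main bound.

\begin{theorem}[The burden is never doubled]
\label{thm:main}
Let the solution of \eqref{model} start at $E^*$, and let $u\ge u_0$ be any
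schedule. For $T>0$, put $m=\min_{[0,T]}I/I^*$. Then
\begin{equation*}
\frac1T\int_0^TI\le(2-m)I^*,\qquad \frac1T\int_0^TB\le(2-m)B^*.
\end{equation*}
In particular, $\Gamma(T)<2$.
\end{theorem}

\begin{proof}
Inequality \eqref{star} holds, so Proposition~\ref{prop:star} applies. Moreover,
$m>0$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} remains true if quarantine is combined with hygiene,
which multiplies the incidence by a time-dependent factor in $[0,1]$, and with
water treatment, which adds a nonnegative removal rate for $B$. Indeed,
Lemma~\ref{lem:S} does not use the form of the incidence. If $b$ is defined from
$i$ as in Proposition~\ref{prop:star}, then $B\le B^*b$ and
$s\ge(\theta/b+1-\theta)j$, so \eqref{star} still holds.
\end{remark}

When there was no quarantine beforehand, the same inequality controls the deaths
and gives a better bound on long horizons.

\begin{proposition}[Deaths and long horizons]
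\label{prop:deaths}
Let $u_0=0$ and let the solution start at $E^*$. Let $\psi=I/I^*$ or, provided
that $\alpha_1>0$ and $\alpha_2\le\alpha_1\le\varepsilon+\alpha_2$, let
$\psi=(\alpha_1I+\alpha_2Q)/(\alpha_1I^*)$. Then, for every schedule and $T>0$,
\begin{equation*}
\int_0^T\psi<2T\qquad\text{and}\qquad\int_0^T\psi\le T+\frac1{\lambda^*}.
\end{equation*}
\end{proposition}

\begin{proof}
Here $g=\alpha_1e_\mu$. Let $\hat b$ solve $\hat b'=d(\psi-\hat b)$,
$\hat b(0)=1$. We first check that
\begin{equation}
\label{sandwich}
\left(\frac\theta{\hat b}+1-\theta\right)\left(\psi+\frac{\psi'}a\right)
\le s\le1-\rho\big[(\psi-1)+g*(\psi-1)\big].
\end{equation}
This is already known for $\psi=i$. In the second case $\psi=i+cQ/I^*$, with
$c=\alpha_2/\alpha_1\le1$. Since $a_2\ge a$,
\begin{equation*}
\psi'=a(j-i)-(1-c)vi-ca_2Q/I^*\le a(j-\psi).
\end{equation*}
Together with $\hat b\ge b$ and $j\ge0$, this gives the first inequality. The
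second follows from $S\le N-I^*\psi$ and $N'=\Lambda-\mu N-\alpha_1I^*\psi$. Thus
$(\psi,\hat b)$ satisfies \eqref{star}, and Proposition~\ref{prop:star} gives
$\int_0^T\psi<2T$.

Now put $X(t)=\int_0^t(\psi-1)$ and $V=e_\mu*X$. Suppose that the maximum of $X$
on $[0,T]$ is positive and is attained at $\tau$. As before, $\psi(\tau)\ge1$ and
$b_1:=\hat b(\tau)>1$. Using $\psi\hat b'\ge\hat b\hat b'$, we obtain
\begin{equation*}
\int_0^\tau\frac{\psi-\hat b}{\hat b}=\frac{\log b_1}{d}>0,\qquad
\int_0^\tau\frac{\psi'}{\hat b}
=\frac{\psi(\tau)}{b_1}-1+\int_0^\tau\frac{\psi\hat b'}{\hat b^2}
\ge\frac1{b_1}-1+\log b_1\ge0.
\end{equation*}
Also $\int_0^\tau(\psi-1+\psi'/a)>0$. Integrating \eqref{star} over $[0,\tau]$
therefore gives $X+\alpha_1V\le0$ at $\tau$. Since
$g*(\psi-1)=\alpha_1(X-\mu V)$ and $s\ge0$, inequality \eqref{sandwich} gives
$\alpha_1(X-\mu V)\le1/\rho$ at $\tau$. Hence $(\alpha_1+\mu)X(\tau)\le1/\rho$,
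that is, $X(\tau)\le1/\lambda^*$.
\end{proof}


\subsection{Case counts in renewal models}

The divorce effect of \cite{HOL} refers to cumulative cases under a reduction of
transmission. Lemma~\ref{lem:key} bounds this quantity too, for arbitrary
durations of infectivity and immunity.

\begin{proposition}[Cumulative cases]
\label{prop:cases}
Let $k$ be a probability density on $[0,\infty)$, and let $g$ be bounded,
nonnegative and nonincreasing. Let $\varphi:[0,\infty)\to[0,\infty)$ be concave
and nondecreasing, with $\varphi(1)=1$. Suppose that a locally bounded measurable
function $j$ satisfies
\begin{equation*}
0\le j\le s\,\varphi(b),\qquad s=1-g*(j-1),\qquad b=1+k*(j-1).
\end{equation*}
Then $\int_0^Tj<2T$ for every $T>0$.
\end{proposition}

\begin{proof}
The inequality holds for small $T$, because $s\varphi(b)\to1$ as $t\to0$.
Suppose that it first fails at $\tau$. Lemma~\ref{lem:key} gives
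$\int_0^\tau js\le\int_0^\tau j=2\tau$. Furthermore,
\begin{equation*}
\int_0^\tau b\le\tau+\int_0^\tau k(t)(\tau-t)\,dt<2\tau.
\end{equation*}
By Jensen's inequality and $\varphi(y)\le\max\{1,y\}$, we get
$\int_0^\tau\varphi(b)<2\tau$. Since $js\ge0$ and $j^2\le js\,\varphi(b)$, the
Cauchy--Schwarz inequality gives
$4\tau^2\le\int_0^\tau js\int_0^\tau\varphi(b)<4\tau^2$, which is absurd.
\end{proof}

In applications, $j$ is the incidence relative to the initial equilibrium and
$k$ is the generation time density. The kernel $g(t)$ is $\lambda^*e^{-\mu t}$
times the probability, ignoring natural death, of not having returned to the
susceptible class by time $t$ after infection. This covers the non-seasonal SIR,
SEIR and SIRS models with constant recruitment and mass action, under any
time-dependent reduction of transmission. It includes immunity of fixed length,
for which the equilibrium can be unstable \cite{HSV}.


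\section{Optimal control problem and sharpness}
\label{sec:ocp}

The problem posed in \cite{LST} is to minimize
\begin{equation}
\label{cost}
J(u)=\int_0^T\left(I+B+\frac W2u^2\right)dt
\end{equation}
over measurable $u:[0,T]\to[0,1]$, subject to \eqref{model}. Minimizers exist,
since the trajectories are bounded, the system is affine in $u$ and the
integrand is convex in $u$ \cite{FR}.

Throughout this section, $u_0=0$. We fix
$\beta,\kappa,\eta,d,\delta,\alpha_1>0$ and $\omega,\varepsilon,\alpha_2\ge0$,
together with a number $\bar N>S_c:=\alpha_1\kappa d/(\beta\eta)$. We set
$\Lambda=\mu\bar N$ and let $\mu\to0$. We call this \emph{slow demography}. The
notation $f\asymp f_1$ means that $f/f_1$ lies between two positive constants,
and $c$ denotes a positive constant that may change from line to line. None of
these constants depends on $\mu$.

The equilibrium equations are $S^*=a(\kappa d/\eta+I^*)/\beta$ and
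$aI^*=\mu(\bar N-S^*)$. They show that $S^*\to S_c$ and that
$I^*\asymp\rho\asymp1-\theta\asymp\mu$. Put
\begin{equation*}
T=\mu^{-2/3},\qquad\nu=\rho\alpha_1T,\qquad\text{so that}\qquad
\mu\asymp\nu^3,\quad T\asymp\nu^{-2}.
\end{equation*}
Finally, let $G=1/a+1/d$, $q=j/b$ and $z=i/a+b/d$. By \eqref{scaled},
\begin{equation}
\label{zeq}
z'=(q-1)\,b-vi/a.
\end{equation}


\subsection{Estimates for slow demography}

The following estimates are uniform in the schedule. Formula \eqref{logb} is a
controlled counterpart of the entry--exit relation for fast--slow epidemic
models \cite{JKPS}.

\begin{lemma}
\label{lem:slow}
Fix $K>0$ and $\sigma\in\{0,1\}$. Suppose that $Q(0)=R(0)=0$,
$s(0)=1-\sigma\nu$ and $1\le i(0)=b(0)\le K/\nu$. Let $t_*\le3T$ satisfy
$D(t_*)\le KT$. Then, for small $\mu$, uniformly in the schedule and in
$t\in[0,t_*]$,
\begin{gather}
i\asymp b\asymp z=O(1/\nu),\qquad\int_0^tvi=O(1/\nu),\qquad C=D+O(1/\nu),
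\label{size}\\
q(t)-1=\frac\nu T\big(t-\sigma T-D(t)\big)+O(\nu^2).\label{qeq}
\end{gather}
If also $\int_0^{t_*}v^2\le K$, then
\begin{equation}
\label{logb}
G\log\frac{b(t)}{b(0)}
=\frac\nu T\int_0^t\big(\tau-\sigma T-D(\tau)\big)\,d\tau-\frac1a\int_0^tv+O(1).
\end{equation}
\end{lemma}

\begin{proof}
In \eqref{Sformula} we have $\zeta=-\sigma\nu+O(\nu^2)$ and
$\rho g=(\nu/T)e_\mu$. Dropping negative terms gives
$s\le1+|\zeta|+\rho+3\nu$, so $q\le s/\theta\le1+O(\nu)$. Integrating
\eqref{zeq}, we get
\begin{equation*}
z(t)+\frac1a\int_0^tvi\le z(0)+O(\nu)D(t)=O(1/\nu).
\end{equation*}
By \eqref{CD}, $C=D+O(1/\nu)$. It follows that $\rho(i-1)$, $\rho\,h*(vi)$ and
$(1-\theta)(b-1)$ are all $O(\nu^2)$. Since $e_\mu=1+O(\nu)$ on $[0,3T]$,
formula \eqref{Sformula} now gives \eqref{qeq}.

The ratio $w=i/b$ satisfies $w(0)=1$ and
\begin{equation}
\label{weq}
w'=a(q-1)-vw-(a+dw)(w-1).
\end{equation}
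For small $\mu$ we have $1/2\le q\le2$. The interval $[a/(2a+2\delta),2]$ is then
invariant for \eqref{weq}, which completes the proof of \eqref{size}.

Equation \eqref{weq} also gives $|w-1|\le e_a*(a|q-1|+2v)$. In $L^2(0,t_*)$ we
have $\|q-1\|=O(\nu\sqrt T)=O(1)$. If $\|v\|^2\le K$, Young's inequality yields
$\|w-1\|=O(1)$. Rewrite \eqref{weq} as
\begin{equation*}
(a+d)(w-1)=a(q-1)-v-w'-v(w-1)-d(w-1)^2.
\end{equation*}
The integrals of the last three terms are $O(1)$, and $d(w-1)=(\log b)'$.
Integrating, dividing by $a$ and using \eqref{qeq}, we obtain \eqref{logb}.
\end{proof}

For a solution starting at $E^*$, Theorem~\ref{thm:main} gives $D(3T)\le6T$.
Lemma~\ref{lem:slow} then applies on $[0,3T]$, with $\sigma=0$. We use it to
describe what happens when a campaign ends.

\begin{lemma}
\label{lem:rebound}
Fix $m\in[0,1)$ and $\gamma\in(0,1-m)$. For each small $\mu$, consider a solution
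starting at $E^*$, with $u=0$ after time $T$. Suppose that $D(T)/T\to m$ and
$\liminf\nu\log b(T)\ge0$. Then, for small $\mu$, there is $T'>T$ such that
$i\ge\min\{i(T),b(T),1\}$ on $[T,T']$ and
\begin{equation*}
T'/T\to1,\qquad C(T')/T'\to2-m-\gamma,\qquad D(T')/T'\to2-m-\gamma.
\end{equation*}
\end{lemma}

\begin{proof}
Let $T_1$ and $T'$ be the first times at which $D/T$ reaches $(1+m)/2$ and
$2-m-\gamma$, respectively. Replace either by $2T$ if the level has not been
reached by then. For small $\mu$, $T<T_1\le T'$.

On $[T,T_1]$, formula \eqref{qeq} gives $q-1\ge c\nu$, so $z'\ge c\nu z$. Since
$\log z(T)\ge-o(1/\nu)$ and $z=O(1/\nu)$, we get $T_1-T=o(\nu^{-2})=o(T)$. In
particular, $D(T_1)=(1+m)T/2$.

For $t\in[T_1,T']$ we have $|1-D(t)/T|\le\max\{(1-m)/2,\,1-m-\gamma\}<1-m$.
Hence, by \eqref{zeq} and \eqref{qeq},
\begin{equation*}
z(t)\ge\frac\nu T\int_T^t(T-D)D'+O(1)
=\frac{\nu T}2\left[\Big(1-\frac{D(T)}T\Big)^2-\Big(1-\frac{D(t)}T\Big)^2\right]+O(1)
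\ge\frac c\nu.
\end{equation*}
Thus $i,b\ge c/\nu$ on $[T_1,T']$, and $D(T')\le2T$ forces $T'-T_1=O(\nu T)$.
Consequently $T'/T\to1$ and $D(T')=(2-m-\gamma)T$. The limit for $C$ follows from
\eqref{size}.

It remains to bound $i$ on $[T,T_1]$. There $q\ge1$ and $v=0$, so
$i'\ge a(b-i)$ and $b'=d(i-b)$. Hence $\min\{i,b\}$ is nondecreasing.
\end{proof}


\subsection{The worst case and the optimal control}

We show first that Theorem~\ref{thm:main} is sharp for every depth of
suppression. In particular, a large rebound does not require a vanishingly small
value of $I/I^*$.

\begin{theorem}[Sharpness]
\label{thm:sharp}
Assume slow demography and $u_0=0$. Let $m\in(0,1)$ and $\gamma\in(0,1-m)$. For
all small $\mu$, there are a schedule and a time $T'$ such that the solution
starting at $E^*$ satisfies
\begin{equation*}
\min_{[0,T']}I\ge mI^*,\qquad\frac1{T'}\int_0^{T'}I>(2-m-\gamma)I^*,\qquad
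\frac1{T'}\int_0^{T'}B>(2-m-\gamma)B^*.
\end{equation*}
\end{theorem}

\begin{proof}
Use the feedback $v=\sqrt\nu\,(i-m)_+/i$ on $[0,T]$, and $v=0$ afterwards. It
defines a schedule once $\sqrt\nu\le\delta$. At a time in $[0,T]$ with $i=1$ and
$b\le1$, we have $i'\le O(\nu)-\sqrt\nu(1-m)<0$. Hence $i,b\le1$ on $[0,T]$. On
this interval $S'\ge\Lambda-(\lambda^*+\mu)S$, so $s\ge1$ and $q\ge1$. Therefore
\begin{equation*}
i'\ge a(b-i)-\sqrt\nu\,(i-m)_+,\qquad b'=d(i-b).
\end{equation*}
The corresponding system of equations is cooperative and has the constant
solution $(m,m)$. By comparison, $i,b\ge m$ on $[0,T]$.

By \eqref{size}, $\int_0^T(i-m)=\nu^{-1/2}\int_0^Tvi=O(\nu^{-3/2})=o(T)$, so
$D(T)/T\to m$. Now apply Lemma~\ref{lem:rebound} with $\gamma/2$ in place of
$\gamma$.
\end{proof}

The schedule just constructed was designed to do harm. The factor two is also
approached by a schedule designed to minimize \eqref{cost}.

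\begin{theorem}[The optimal control is nearly the worst]
\label{thm:opt}
Assume slow demography and $u_0=0$. Take $T=\mu^{-2/3}$, $W=\mu^{1/2}$ and the
initial state $E^*$. Let $u^\diamond$ be any minimizer of \eqref{cost}, extended
by zero after $T$. For every $\gamma\in(0,1)$ and all small $\mu$,
\begin{equation*}
\Gamma(T)<\gamma,\qquad\text{while}\qquad
\Gamma(T')>2-\gamma\quad\text{for some }T'\in\big(T,(1+\gamma)T\big).
\end{equation*}
\end{theorem}

\begin{proof}
We compare $u^\diamond$ with the constant control given by $\bar v=a\nu/2$, for
which $\bar v^2T\asymp1$. For this control, \eqref{logb} gives
\begin{equation*}
G\log b(t)\le-\frac{\nu\,t(T-t)}{2T}+O(1),\qquad0\le t\le T.
\end{equation*}
Its values of $D(T)$ and $C(T)$ are therefore $O(1/\nu)$. Put
$W_1=W/(2\delta^2I^*)\asymp\nu^{-3/2}$. Dividing \eqref{cost} by $I^*$, we see
that the optimal solution satisfies
\begin{equation*}
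C(T)+\frac\eta dD(T)+W_1\int_0^Tv^2\le O(1/\nu)+W_1\bar v^2T.
\end{equation*}
This has two consequences. First, $C(T)$ and $D(T)$ are $O(\nu^{-3/2})=o(T)$, so
$\Gamma(T)\to0$. Second, $\int_0^Tv^2\le(1+o(1))\bar v^2T$, so
$\int_0^Tv\le(1+o(1))\bar vT$ by the Cauchy--Schwarz inequality. Applying
\eqref{logb} to the optimal solution, we get
\begin{equation*}
G\log b(T)\ge\frac{\nu T}2-\nu D(T)-(1+o(1))\frac{\nu T}2+O(1)=-o(1/\nu).
\end{equation*}
The conclusion follows from \eqref{CD} and Lemma~\ref{lem:rebound}, with $m=0$
and $\gamma/2$ in place of $\gamma$.
\end{proof}

\begin{remark}
Multiplying $\bar N$ and $\kappa$ by $L$ multiplies $E^*$, and all solutions
starting there, by $L$. For the minimizers this is the same as dividing $W$ by
$L$. Theorem~\ref{thm:opt} thus holds for any prescribed weight $W>0$, if
$\bar N$ and $\kappa$ are multiplied by $W\mu^{-1/2}$.
\end{remark}


\subsection{Other initial states}

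Theorem~\ref{thm:main} does not extend to all of $\Omega$. If quarantine cuts
short a wave that is already declining, it leaves more susceptible people, and
the next wave arrives earlier.

\begin{theorem}[No uniform bound away from equilibrium]
\label{thm:unbounded}
Assume slow demography and $u_0=0$, and let $M>0$. For all small $\mu$, there are
an initial state in $\Omega$, a schedule and a horizon for which the burden is
more than $M$ times the burden with $u\equiv0$ from the same state.
\end{theorem}

\begin{proof}
Fix $\Delta\in(0,1/2)$ with $2M\Delta<1$, and let $T''=(2+\Delta)T$. Take
$Q(0)=R(0)=0$, $s(0)=1-\nu$ and $i(0)=b(0)=(\Delta+\Delta^2/2)\nu T/G$. This state
lies in $\Omega$ for small $\mu$, because $N(0)\to S_c<\bar N$ and $B(0)\to0$.

For each of the two solutions below, let $t_*$ be the first time at which
$D=T/2$, or $T''$ if this has not happened earlier. Lemma~\ref{lem:slow} applies
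on $[0,t_*]$, with $\sigma=1$. By \eqref{zeq} and \eqref{qeq},
\begin{equation}
\label{decay}
z'\le-c\nu z-vi/a\qquad\text{for }t\le\min\{t_*,T/2\}.
\end{equation}

\emph{Without quarantine.} For $t\le\min\{t_*,T/2\}$, inequality \eqref{decay}
gives $\int_0^t\tau b(\tau)\,d\tau=O(\nu^{-3})$. Writing $y=D(t)/T$ and
integrating \eqref{zeq}, we obtain
\begin{equation*}
z(t)=\nu T\big(\Delta+\tfrac12\Delta^2-y-\tfrac12y^2\big)+O(1).
\end{equation*}
Since $z>0$, we have $y\le\Delta+o(1)$, and so $t_*>T/2$. By \eqref{decay},
$z(T/2)\to0$, whence $D(T/2)=(\Delta+o(1))T$. For $t\in[T/2,t_*]$ we have
$\int_0^tD\ge tD(T/2)-O(\nu^{-3})$, and \eqref{logb} gives
\begin{equation*}
G\log\frac{b(t)}{b(0)}\le\nu t\Big(\frac t{2T}-1-\Delta+o(1)\Big)+O(1)\le-\frac c\nu.
\end{equation*}
Thus $t_*=T''$, and both $D(T'')$ and $C(T'')$ equal $(\Delta+o(1))T$.

\emph{With quarantine.} Take $v=\sqrt\nu$ on $[0,1/\nu]$ and $v=0$ afterwards, so
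that $\int v^2=1$ and $\int v=o(1/\nu)$. By \eqref{decay}, $z'\le-c\sqrt\nu\,z$
while quarantine is in force. Hence $t_*>1/\nu$, $D(1/\nu)=O(\nu^{-3/2})$ and
$z(1/\nu)\to0$. Using \eqref{decay} again, we get $t_*>T/2$ and $D(T/2)=o(T)$.
For $T/2\le t\le\min\{t_*,(2-\Delta)T\}$, formula \eqref{logb} gives
\begin{equation*}
G\log\frac{b(t)}{b(0)}\le\nu t\Big(\frac t{2T}-1\Big)+O(1)\le-\frac c\nu.
\end{equation*}
So $t_*>(2-\Delta)T$ and $D((2-\Delta)T)=o(T)$. If $t_*=T''$, then
$\int_0^{T''}D\le(\Delta+o(1))T^2$, and \eqref{logb} gives
\begin{equation*}
G\log\frac{b(T'')}{b(0)}
\ge\nu T\Big(\frac{(2+\Delta)^2}2-(2+\Delta)-\Delta-o(1)\Big)
=\nu T\Big(\frac{\Delta^2}2-o(1)\Big).
\end{equation*}
This contradicts $b=O(1/\nu)$. Therefore $D(t_*)=T/2$, and both $D(T'')$ and
$C(T'')$ are at least $(1/2-o(1))T$.

The ratio of the two burdens at $T''$ is at least $1/(2\Delta)-o(1)$, which
exceeds $M$ for small $\mu$.
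\end{proof}


\section{Numerical values for Haiti}
\label{sec:haiti}

We take $u_0=0$ and the values of \cite[Table~1]{LST}, with time in days:
\begin{gather*}
\Lambda=24.4\cdot7450/365000,\quad\mu=2.2493\times10^{-5},\quad\beta=0.8,\quad
\kappa=10^6,\quad\omega=0.4/365,\\
\delta=0.05,\quad\varepsilon=0.2,\quad\alpha_1=0.015,\quad\alpha_2=0.0001,\quad
\eta=10,\quad d=0.33.
\end{gather*}
Then $(S^*,I^*,B^*)\approx(620.28,\,32.223,\,976.47)$ and
$\lambda^*\approx7.804\times10^{-4}$. What follows concerns this endemic state,
and not the initial state of the 2010 outbreak.

Both cases of Proposition~\ref{prop:deaths} apply. Under any schedule, the
person-days of infection and the cholera deaths over $T$ days are at most
$\min\{2,\,1+1282/T\}$ times their untreated values. In particular, the excess
of deaths is at most $\alpha_1I^*/\lambda^*<S^*$. We claim no such bound for the
number of cases, since cured patients can be infected again. Indeed, the
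equilibria computed in \cite{LST} for $u\equiv0$ and $u\equiv1$ have about $0.48$
and $1.77$ cases per day, respectively.

A net increase of the burden does occur for these values, after a campaign of
the length considered in \cite{LST}.

\begin{proposition}
\label{prop:haiti}
With the values above, start at $E^*$ and take $u=\xi$ on $[0,182]$ and $u=0$
afterwards. There is $t_1>0$ such that $\Gamma(t_1)>1$ for all sufficiently small
$\xi>0$.
\end{proposition}

\begin{proof}
Let $f(t)$ be the derivative of $-t\,\Gamma(t)/\delta$ with respect to $\xi$ at
$\xi=0$. It suffices to find $t_1$ with $f(t_1)<0$. The function $f$ comes from a
linear system with constant coefficients, so it grows at most exponentially.
Linearizing \eqref{scaled} and \eqref{Sformula}, we find that its Laplace
transform is, for large $\operatorname{Re}p$,
\begin{equation*}
\hat f(p)=\frac{1-e^{-182p}}p\cdot\frac{1+\lambda^*\hat h(p)}{p\,\chi(p)}
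\cdot\frac{d\,(p+d+\eta)}{(d+\eta)(p+d)},
\end{equation*}
where
\begin{equation*}
\chi(p)=p+a-\frac{a\theta d}{p+d}+\lambda^*\frac{p+a}{p+\mu},\qquad
\hat h(p)=\frac1{p+\mu}\left(1-\frac{\varepsilon\omega}{(p+a_2)(p+a_3)}\right).
\end{equation*}
Suppose that $f\ge0$. The abscissa of convergence of the Laplace transform of a
nonnegative function, when finite, is a singular point of the transform
\cite[Chapter~II, Theorem~5b]{Widder}. Since $\chi(p)>0$ for $p>0$, the transform
converges for $\operatorname{Re}p>0$, and there
$|\hat f(p)|\le\hat f(\operatorname{Re}p)$.

Take $p_0=2\times10^{-4}$ and $p_1=p_0+3.35\times10^{-3}\sqrt{-1}$. At both
points the last factor of $\hat f$ has modulus between $0.999$ and $1$.
Substitution in the other factors gives the following rounded values.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
$p$ & $|(1-e^{-182p})/p|$ & $|1+\lambda^*\hat h(p)|$ & $|p\,\chi(p)|$ & $|\hat f(p)|$\\ \hline
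$p_0$ & $179$ & $1.60$ & $1.07\times10^{-5}$ & $2.7\times10^7$\\
$p_1$ & $176$ & $1.10$ & $4.15\times10^{-6}$ & $4.7\times10^7$\\ \hline
\end{tabular}
\end{center}
Thus $|\hat f(p_1)|>\hat f(p_0)$, a contradiction.
\end{proof}


\section{Conclusion}
\label{sec:conc}

In the SIQRB model, additional quarantine applied to a population at its endemic
equilibrium can increase the cumulative burden, but always by a factor less than
two. More precisely, a campaign under which prevalence never falls more than a
given percentage below equilibrium cannot raise the burden by more than that
percentage. Neither bound can be improved uniformly in the parameters.

Optimality over a fixed horizon does not protect against this rebound. In the
setting of Theorem~\ref{thm:opt}, the same optimal campaign has removed almost
all of the burden when it is evaluated at its horizon, and has almost doubled it
when it is evaluated slightly later. A campaign against endemic cholera should
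therefore be assessed together with the susceptible population that it leaves
behind. By Theorem~\ref{thm:unbounded}, no uniform bound holds for campaigns
begun during a declining wave. We do not know whether one holds for campaigns
begun while an outbreak is still growing.


\end{document}
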